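# Dominating all linear treatment rules across a family of target populations: the optimal size of the rule and the shifts that allow it

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best linear treatment rule depends on the covariate distribution, so a linear rule derived from a trial may be suboptimal in a target population. We ask how many linear inequalities one rule needs in order to match the best linear rule of every target in a family. The treatment contrast is bounded and common to all populations, but otherwise arbitrary. Suppose that trial participation is monotone in an unknown linear index of $m$ covariates, and that its probability varies by a factor of at most $1+\Gamma$, where $\Gamma\ge1$. We show that a Boolean combination of $O(\Gamma m)$ inequalities is at least as good as every linear rule in every such target, with no approximation error. For $m\ge3$ and tolerance $0\le\epsilon\le1/16$, the worst-case number needed is of exact order $\Gamma\min\{m,\log(1/\epsilon)\}$. Next, among families that contain the trial population and have density ratios bounded above and below, we characterize those for which boundedly many inequalities suffice. For bounded covariates, they include bounded exponential tilts of the first two moments. For Hölder density ratios the critical smoothness is $(m+1)/2$. With bounded outcomes and known randomization probabilities bounded away from zero, a rule of bounded size can be estimated from the trial alone with regret $O(n^{-1/2})$ uniformly over the family.

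**Keywords and phrases:** Biased sample, Boolean combination, covariate shift, decision list, individualized treatment rules.

**Contents**

1. Introduction
2. Methodology
3. Theoretical results
4. Discussion

Appendix: Proofs

References

## 1. Introduction

Patients respond differently to the same treatment, and randomized trials are the main source of evidence for tailoring treatment to their characteristics. A treatment rule can be estimated by modeling the outcome (Qian and Murphy, 2011) or by maximizing an estimate of its value (Zhao et al., 2012; Kitagawa and Tetenov, 2018). Because clinicians must be able to read and apply the rule, it is usually restricted to a simple form, such as one linear inequality or a short decision list (Zhang et al., 2015).

Zhao et al. (2019) pointed out that simplicity conflicts with generalizability. The unrestricted optimal rule does not depend on the covariate distribution, but the best linear rule does. Their minimax linear decision maximizes a worst-case benefit over targets described by their first two moments. They also suggested studying Boolean combinations of linear rules. Later work uses other worst-case criteria (Mo et al., 2021; Adjaho and Christensen, 2022; Agarwal and Zhang, 2022), or tailors the rule to summary statistics of one target (Chu et al., 2023). A worst-case rule is a compromise among targets, and a tailored rule must be rebuilt for each of them.

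The closest results come from multi-group learning, which seeks one predictor that competes with a benchmark class on each of many subgroups (Rothblum and Yona, 2021), and from the related notion of universal adaptability (Kim et al., 2022). Tosh and Hsu (2022) and Globus-Harris et al. (2022) reach tolerance $\epsilon$ with decision lists, and their bounds on the length grow like $1/\epsilon$. Recent work improves the sample complexity (Zhang et al., 2026; Noarov and Roth, 2026; Okoroafor, 2026). A length of order $1/\epsilon$ is not parsimonious at statistically relevant tolerances, and it gives nothing at $\epsilon=0$.

In this paper, we determine how much parsimony must be given up to avoid any compromise among targets. We call a rule *dominant* if, in each target, it is at least as good as the linear rule that an oracle would choose for that target. No smoothness or margin condition is placed on the treatment contrast. There are three results.

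1. Under monotone index selection of strength $\Gamma\ge1$ in dimension $m\ge3$, the worst-case size of the smallest dominant rule is of order $\Gamma m$. With tolerance $\epsilon\le1/16$ it is of order $\Gamma\min\{m,\log(1/\epsilon)\}$. The upper and lower bounds match up to absolute constants.
2. Consider a family that contains the trial population and has density ratios bounded above and below. It admits dominant rules of bounded size for all contrasts if and only if its ratios have bounded variation with respect to polyhedra.
3. For these families, a rule whose size does not grow with $n$ attains regret $O(n^{-1/2})$ in all targets simultaneously. It uses no target data and no nonparametric first stage.

To our knowledge, it was not previously known that exact dominance is possible at any bounded size.

Section 2 formulates the problem and gives the constructions. Section 3 states the theorems, and Section 4 discusses their limitations. All proofs are in the Appendix. The paper is theoretical and reports no numerical study.

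## 2. Methodology

### 2.1. Background and notation

Let $X\in\mathbb R^m$ be the covariates, $A\in\{-1,1\}$ the randomized treatment and $T$ the outcome. The contrast is
$$f^*(x)=E(T\mid X=x,A=1)-E(T\mid X=x,A=-1).$$
As in Zhao et al. (2019), the trial and the target have the same conditional mean potential outcomes. They differ in their covariate distributions, denoted by $P$ and $Q$.

We code a rule as a function $d:\mathbb R^m\to\{0,1\}$, where $d(x)=1$ recommends treatment $1$. For a measurable $f$ with $|f|\le1$, define
$$\mathcal V_Q(d)=E_Q\{f(X)d(X)\}.$$
When $f=f^*$, this is the mean outcome under $d$ up to a term free of $d$. More generally, let $d^*=I(f^*>0)$ and $f=W(2d^*-1)$ for a bounded reward $W\ge0$. Then we recover, again up to such a term, the benefit $E_Q[W I\{d=d^*\}]$ of Zhao et al. (2019). Our population results therefore cover both the value and the correct allocation rate.

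A *halfspace* is a set $\{x^\top\beta_1+\beta_0>0\}$ or $\{x^\top\beta_1+\beta_0\ge0\}$, with $\beta_1=0$ allowed. The class $\mathcal H$ of linear rules consists of their indicators. A set or rule has *size* at most $k$ if it is a Boolean function of $k$ halfspace indicators. We write $\mathcal S_k$ for the class of such sets.

### 2.2. Dominance over a family of target populations

A rule $d$ is *$\epsilon$-dominant* for a family $\mathcal Q$ if
$$\mathcal R(d,\mathcal Q):=\sup_{Q\in\mathcal Q}\ \sup_{h\in\mathcal H}\{\mathcal V_Q(h)-\mathcal V_Q(d)\}\le\epsilon .$$
It is *dominant* if this holds with $\epsilon=0$. The competitor $h$ may depend on the target, whereas $d$ may not.

For example, let $X$ be uniform on $\{1,2,3\}$, with $f$ equal to $1/2,-1,1/2$ at these points. If the target doubles the weight of the first point, the best linear rule is $I(x\le1)$. If it doubles the weight of the last, the best is $I(x\ge3)$. Every linear rule loses at least $1/8$ in one of these targets, while the union of the two rules is dominant. Here the union happens to be $d^*$. In general $d^*$ can be arbitrarily complicated.

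For $\Gamma\ge1$ and an integer $r\ge1$, let $\mathcal Q_{\Gamma,r}$ consist of all $Q$ with
$$\frac{dQ}{dP}(x)=\frac{w(x)}{Z},\qquad w(x)=1+\int I_G(x)\,\nu(dG),\qquad Z=E_P\,w(X). \tag{1}$$
Here $\nu$ is any nonnegative measure of mass at most $\Gamma$ on a measurably indexed collection of sets in $\mathcal S_r$. Thus $1\le Z\le1+\Gamma$.

Suppose that target patients enter the trial with probability $\pi(x)=\psi(\theta^\top x)$, where $\psi$ is monotone and $\sup\pi/\inf\pi\le1+\Gamma$. Then $dQ/dP$ is proportional to
$$w=\frac{\sup\pi}{\pi}=1+\int_0^\Gamma I(w>1+t)\,dt,$$
and each set $\{w>1+t\}$ is a halfspace. Hence $\mathcal Q_{\Gamma,1}$ contains all these targets, whatever the direction $\theta$ and the link $\psi$. Theorem 3 will show that the families $\mathcal Q_{\Gamma,r}$ are, in a precise sense, the general case.

### 2.3. Constructing dominant rules

Adding the *clause* $(G,h)$ to a rule $d$ gives the rule "if $x\in G$ use $h$, otherwise use $d$". A *decision list* is built from a linear rule by adding clauses. This update is the one used by Tosh and Hsu (2022) and Globus-Harris et al. (2022). Define
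$$S(d)=\mathcal V_P(d)-\sup_{h\in\mathcal H}\mathcal V_P(h),\qquad g(d)=\sup_{G\in\mathcal S_r,\ h\in\mathcal H}E_P\{fI_G(h-d)\}.$$
Thus $S(d)$ is the surplus of $d$ over the best linear rule in the trial, and $g(d)\ge0$ is the most that one more clause can gain.

For $Q$ as in (1) and $h\in\mathcal H$,
$$Z\{\mathcal V_Q(h)-\mathcal V_Q(d)\}=E_P\{f(h-d)\}+\int E_P\{fI_G(h-d)\}\,\nu(dG)\le\Gamma g(d)-S(d). \tag{2}$$
Consequently $d$ is $\epsilon$-dominant for $\mathcal Q_{\Gamma,r}$ whenever
$$\Gamma g(d)\le S(d)+\epsilon. \tag{3}$$
The rule need not be nearly optimal on every subgroup. Its surplus only has to pay for its deficits.

**Procedure A** ($\epsilon>0$).

*Step 1.* Choose a linear rule $d$ with $S(d)\ge-\epsilon/2$.

*Step 2.* While (3) fails, add a clause that raises $\mathcal V_P(d)$ by more than $\{S(d)+\epsilon\}/\Gamma$.

Each clause multiplies $S(d)+\epsilon$ by more than $1+1/\Gamma$, so the list is short. Its length bound nevertheless diverges as $\epsilon\to0$. The next procedure attains $\epsilon=0$. Put $\kappa=\lceil\Gamma\rceil$.

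**Procedure B** ($\epsilon=0$).

*Step 1.* Start from a list $d_0$ with $S(d_0)=0$, as supplied by Lemma 3. For $t=0,\dots,6\kappa-1$, form $d_{t+1}$ by adding to $d_t$ a clause that gains at least $g(d_t)/2$.

*Step 2.* Let $b=d_t$ minimize $g(d_t)$ over $0\le t<6\kappa$. If $g(b)=0$ or $t\ge2\kappa$, return $b$.

*Step 3.* Otherwise put $b'=d_{6\kappa}$ and $\mu(F)=E_P\{f(b'-b)I_F\}$. Use Lemma 2 to find a set $F$ of small size such that
$$\mu(F)\ge\mu(\mathbb R^m),\qquad \mu(F\cap G)\ge-\frac{\mu(F)}{2\Gamma}\quad\text{for all }G\in\mathcal S_r. \tag{4}$$
Return the rule that uses $b'$ on $F$ and $b$ elsewhere.

### 2.4. Estimating the rules from trial data

We observe $n$ independent copies of $(X,A,T)$, with known randomization probabilities. Let $Y=AT/\Pr(A\mid X)$, so that $E(Y\mid X)=f^*(X)$. We run either procedure with every $E_P\{f\phi(X)\}$ replaced by $n^{-1}\sum_iY_i\phi(X_i)$.

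This is the population procedure applied to the empirical distribution of $X$, with $f(x)$ equal to the average of the $Y_i$ observed at $x$. All size bounds therefore hold for every sample.

### 2.5. Choice of $\Gamma$

The families $\mathcal Q_{\Gamma,r}$ increase with $\Gamma$. Overstating $\Gamma$ increases the bounds on size and estimation error, but the population rule remains dominant for all milder shifts. For a given rule with $g(d)>0$, inequality (2) certifies dominance for every $\Gamma\le S(d)/g(d)$. This ratio can serve as a sensitivity measure.

## 3. Theoretical results

Throughout, $C$ denotes an absolute constant unless its dependence is indicated. Its value may change between occurrences.

**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^m$, and let $|f|\le1$, $\Gamma\ge1$ and $r\ge1$.*

*(a) For $0<\epsilon\le1$, Procedure A returns a list with at most $(\Gamma+1)\log(4/\epsilon)$ clauses that satisfies (3). It is $\epsilon$-dominant for $\mathcal Q_{\Gamma,r}$.*

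*(b) Procedure B returns a rule of size at most $30\lceil\Gamma\rceil mr$ that satisfies (3) with $\epsilon=0$. It is dominant for $\mathcal Q_{\Gamma,r}$.*

*(c) If $r=1$, the set $F$ in Procedure B may instead be taken to be an intersection of at most $C\Gamma m\log(2\Gamma)$ halfspaces. The resulting rule still satisfies (3) with $\epsilon=0$.*

A general Boolean function can be tedious to write down. Part (c) shows that, for an extra factor $\log(2\Gamma)$, the dominant rule has an explicit short form: one conjunction selects between two lists, each with at most $2m+6\kappa$ clauses.

The next theorem shows that (a) and (b) together are optimal, even among arbitrary Boolean functions.

**Theorem 2.** *Let $m\ge3$, $\Gamma\ge1$ and $0\le\epsilon\le1/16$. Put*
$$L=\min\{\lfloor m/3\rfloor,\ \lfloor\log_8(1/(2\epsilon))\rfloor\},$$
*where the second term is infinite if $\epsilon=0$. There exist a compactly supported $P$ and a function $|f|\le1$ such that every $\epsilon$-dominant rule for $\mathcal Q_{\Gamma,1}$ has size greater than $\lfloor\Gamma\rfloor L/8$.*

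*Consequently, the supremum over $(P,f)$ of the smallest size of an $\epsilon$-dominant rule for $\mathcal Q_{\Gamma,1}$ is, up to absolute constant factors,*
$$\Gamma\min\{m,\ \log(1/\epsilon)\}.$$

The lower bound uses only targets in which a single halfspace was under-enrolled. The same order therefore holds for the monotone index selection model itself.

We now ask which families allow bounded size at all. Let $\mathcal B(r,B)$ be the closure in $L^1(P)$ of the finite sums
$$\sum_ia_iI_{F_i},\qquad F_i\in\mathcal S_r,\quad\sum_i|a_i|\le B .$$
For $r=1$ this is a ball for the variation with respect to halfspaces (Barron, 1992). Since each set in $\mathcal S_r$ is a disjoint union of at most $2^r$ polyhedra, membership in general means bounded variation with respect to polyhedra.

**Theorem 3.** *Fix $P$. Let $\mathcal Q$ be a family that contains $P$ and whose density ratios satisfy $1/\Lambda\le dQ/dP\le\Lambda$ for a common finite $\Lambda$. The following are equivalent.*

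*(i) There is a $k$ such that, for every $|f|\le1$, some rule of size at most $k$ is dominant for $\mathcal Q$.*

*(ii) There are $r$ and $B$ such that $dQ/dP\in\mathcal B(r,B)$ for all $Q\in\mathcal Q$.*

*(iii) There are $\Gamma$ and $r'$ such that $\mathcal Q$ lies in the total variation closure of $\mathcal Q_{\Gamma,r'}$.*

*Given (ii), one may take $\Gamma=2\Lambda^2$ and $r'$ depending only on $(m,r,B,\Lambda)$.*

The proof that (i) implies (ii) uses only the competitors "treat everyone" and "treat no one". So if these two rules can always be dominated at bounded size, then all linear rules can be.

**Corollary 1.** *(a) Let $P$ have bounded support and let $s>(m+1)/2$. Suppose that the ratios $dQ/dP$, $Q\in\mathcal Q$, are uniformly bounded away from zero and extend to a bounded subset of the Hölder space $C^s(\mathbb R^m)$. Then (i)–(iii) hold. In particular, they hold for*
$$dQ/dP\propto\exp(\theta^\top x+x^\top\Theta x), \tag{5}$$
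*with $(\theta,\Theta)$ ranging over any bounded set.*

*(b) Let $P$ be uniform on $[0,1]^m$ and let $0<s<(m+1)/2$. Then (i) fails for the family of targets that have the same mean and covariance as $P$ and satisfy $\|dQ/dP-1\|_{C^s}\le1/2$.*

The populations (5) are those produced by entropy balancing on the first two moments (Hainmueller, 2012). Thus a fixed number of linear inequalities handles all bounded changes of mean and covariance of this form. Part (b) shows that restrictions on the first two moments alone are not enough.

For estimation we make one assumption. It holds after rescaling if $T$ is bounded and the randomization probabilities are bounded away from zero.

**Assumption 1.** The observations are independent and identically distributed, $f=f^*$, and $|Y|\le1$.

**Theorem 4.** *Suppose that Assumption 1 holds and $\Gamma\ge1$.*

*(a) Let $r=1$, $\epsilon=n^{-1/2}$ and $t_n=\lceil(\Gamma+1)\log(4\sqrt n)\rceil$. Empirical Procedure A returns a list $\hat d$ with at most $t_n$ clauses, and*
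$$E\,\mathcal R(\hat d,\mathcal Q_{\Gamma,1})\le C\Gamma\sqrt{m\,t_n\log(2t_n)/n}.$$

*(b) Empirical Procedure B returns a rule $\hat d$ of size at most $30\lceil\Gamma\rceil mr$, and*
$$E\,\mathcal R(\hat d,\mathcal Q_{\Gamma,r})\le C_{\Gamma,m,r}\,n^{-1/2}.$$
*For the version in Theorem 1(c), the regret bound holds with constant $C\Gamma^{3/2}m\log(2\Gamma m)$.*

*(c) Fix the distribution of the data, and let $\Delta$ be the supremum of $S$ over lists with one clause. Suppose that $\Delta>0$, and run the procedure in (a) or (b) with $2\Gamma$ in place of $\Gamma$. Then, with probability tending to one,*
$$\mathcal R(\hat d,\mathcal Q_{\Gamma,r})\le-\frac{\Delta}{8(1+\Gamma)}.$$

Regret is unchanged by taking the total variation closure of the family. Part (b) therefore applies to every family in Theorem 3 that satisfies (ii), and to (5). Already for the single target $Q=P$, the minimax regret is of order $\sqrt{m/n}$ for large $n$ (Kitagawa and Tetenov, 2018). So (b) is optimal in $n$. For fixed $\Gamma$, part (a) is optimal in $(m,n)$ up to logarithmic factors.

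Part (c) says that if one split helps in the trial population, the estimated rule eventually beats the oracle linear rule in every target.

## 4. Discussion

Under the shifts characterized in Theorem 3, the conflict between parsimony and generalizability comes from insisting on a single inequality. A bounded number of inequalities removes it, however complicated the optimal rule is. The guarantee is relative to linear rules, and a dominant rule may still be far from $d^*$.

Several limitations remain. The density ratios must be bounded above and below, which excludes strict eligibility criteria and untruncated Gaussian shifts. The size in Corollary 1(a) is finite but may be large, and we have not found its order. We do not claim that the dependence on $\Gamma$ in Theorem 4 is optimal. The procedures require nonconvex searches, for which we give no efficient algorithm in high dimensions. Finally, estimation with censored outcomes, or under the allocation criterion, involves nuisance functions that Theorem 4 does not cover.

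## Appendix: Proofs

### A.1. Three lemmas

A $k$-tuple of halfspaces partitions $\mathbb R^m$ into nonempty *cells*, indexed by membership patterns in $\{0,1\}^k$. We first recall why the set of patterns has VC dimension at most $m$.

Any $m+1$ halfspaces $H_i$, defined by affine functions $\ell_i$, satisfy a relation $\sum_ic_i\ell_i\equiv c_0$ in which some $c_i$ on the left is nonzero. Suppose that $x\in H_i$ exactly when $c_i>0$, and that $x'$ has the opposite pattern. Then $c_i\ell_i(x)\ge0\ge c_i\ell_i(x')$ for each $i$, so all these terms vanish. For an $i$ with $c_i\ne0$, both points satisfy $\ell_i=0$ and hence have the same membership in $H_i$. This is a contradiction.

We use the following result of Haussler, Littlestone and Warmuth (1994): *a subset $V\subset\{0,1\}^k$ of VC dimension at most $m$ contains at most $m|V|$ pairs at Hamming distance one.* The weighted consequence (7) below is in the spirit of Haussler (1995).

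**Lemma 1.** *Let $\mu$ be a finite signed measure on $\mathbb R^m$. Let $\tau_k$ be the supremum, over $k$-tuples of halfspaces, of $\sum_K|\mu(K)|$, the sum running over cells. Then*
$$\tau_{k-1}\ge(1-2m/k)\,\tau_k\quad(k\ge1),\qquad \tau_k\le\{k/(4m)\}^{4m}\,\tau_{4m}\quad(k\ge4m). \tag{6}$$
*If $\mu(\mathbb R^m)\ge0$, then (6) also holds for $u_k=\sup_{F\in\mathcal S_k}\mu(F)$.*

*Proof.* Fix $k$ halfspaces, and call two cells adjacent if their patterns differ in one coordinate. Apply the quoted result to the cells with $|\mu(K)|>t$, and integrate over $t>0$. This gives
$$\sum_{\{K,K'\}\text{ adjacent}}\min\{|\mu(K)|,|\mu(K')|\}\le m\sum_K|\mu(K)|. \tag{7}$$
Deleting the $i$th halfspace merges exactly the pairs that are adjacent in coordinate $i$. Each merger lowers $\sum_K|\mu(K)|$ by at most $2\min\{|\mu(K)|,|\mu(K')|\}$. By (7), some $i$ loses at most a fraction $2m/k$ of the sum. This proves the first inequality.

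For $i>4m$ we have $(1-2m/i)^{-1}\le e^{4m/i}$. Multiplying over $4m<i\le k$ proves the second.

Finally, $u_k=\{\tau_k+\mu(\mathbb R^m)\}/2$. When $\mu(\mathbb R^m)\ge0$, the first inequality therefore passes to $u_k$, and the second follows as before. ∎

**Lemma 2.** *If $\mu(\mathbb R^m)>0$, some $F\in\mathcal S_{16\kappa mr}$ satisfies (4). If $r=1$, some intersection of at most $C\Gamma m\log(2\Gamma)$ halfspaces also satisfies (4).*

*Proof.* Let $k=16\kappa mr$. Applying Lemma 1 $r$ times gives
$$u_k\ge(1-2mr/k)\,u_{k+r}=\{1-1/(8\kappa)\}\,u_{k+r}.$$
Choose $F\in\mathcal S_k$ with $\mu(F)\ge\mu(\mathbb R^m)$ and $\mu(F)\ge\{1-1/(8\kappa)\}u_k$. For any $G\in\mathcal S_r$,
$$\mu(F)-\mu(F\cap G)=\mu(F\setminus G)\le u_{k+r}\le\frac{\mu(F)}{1-1/(4\kappa)}.$$
Hence $-\mu(F\cap G)\le\mu(F)/(4\kappa-1)\le\mu(F)/(2\Gamma)$.

Now let $r=1$. Some set in $\mathcal S_{4m}$ has measure at least $u_{4m}/2$, so one of its cells has measure at least $2^{-4m-1}u_{4m}$. Start with $F$ equal to that cell or to $\mathbb R^m$, whichever has larger measure. While a halfspace $G$ violates (4), replace $F$ by $F\setminus G$.

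Each replacement multiplies $\mu(F)$ by more than $1+1/(2\Gamma)$. After $t$ replacements, $F$ is an intersection of at most $4m+t$ halfspaces. Lemma 1 then gives
$$\{1+1/(2\Gamma)\}^t\le2^{4m+1}\{1+t/(4m)\}^{4m}.$$
With $z=t/(4m)$, this implies $z\le(2\Gamma+1)\{1+\log(1+z)\}$. Therefore $z\le C\Gamma\log(2\Gamma)$. ∎

The next lemma is needed because a best linear rule may not exist.

**Lemma 3.** *There is a list $d_0$ with at most $2m$ clauses, of size at most $2m$, such that $S(d_0)=0$.*

*Proof.* We show by induction on $j$ that any sequence of linear rules on a $j$-dimensional affine space has a subsequence converging pointwise to a list with constant actions and at most $2j$ halfspace conditions.

If $j=0$, or if infinitely many of the defining affine functions vanish identically, pass to a constant subsequence. Otherwise, normalize their coefficient vectors and pass to a subsequence with limit $\ell\ne0$. The rules converge to $1$ on $\{\ell>0\}$ and to $0$ on $\{\ell<0\}$, which accounts for two clauses. The set $\{\ell=0\}$ is empty or has dimension $j-1$, and the induction hypothesis applies there.

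Apply this to a sequence maximizing $\mathcal V_P$ over $\mathcal H$, and use dominated convergence. ∎

### A.2. Proof of Theorem 1

(a) If (3) fails, the required clause exists by the definition of $g$. Initially $S+\epsilon\ge\epsilon/2$, and always $S+\epsilon\le2$. After $t$ clauses, therefore, $(1+1/\Gamma)^t\le4/\epsilon$. The bound follows from $\log(1+1/\Gamma)\ge1/(\Gamma+1)$.

(b), (c) Put $\gamma=g(b)$. Every clause added in Step 1 gains at least $\gamma/2$, so $S(b)\ge t\gamma/2\ge0$. If $\gamma=0$ or $t\ge2\kappa$, then $S(b)\ge\Gamma\gamma$, which is (3).

Otherwise, at least $4\kappa$ clauses were added after $b$. Hence
$$\mu(\mathbb R^m)=\mathcal V_P(b')-\mathcal V_P(b)\ge2\Gamma\gamma>0,$$
and Lemma 2 supplies $F$. The returned rule is $d=b+I_F(b'-b)$, so $S(d)=S(b)+\mu(F)\ge\mu(F)$. For every clause $(G,h)$,
$$E_P\{fI_G(h-d)\}=E_P\{fI_G(h-b)\}-\mu(F\cap G)\le\gamma+\frac{\mu(F)}{2\Gamma}.$$
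Since $\mu(F)\ge2\Gamma\gamma$, we obtain
$$\Gamma g(d)\le\Gamma\gamma+\mu(F)/2\le\mu(F)\le S(d).$$

The halfspaces of $b$ are among those of $b'$. With the first choice of $F$ in Lemma 2, the size is at most
$$2m+6\kappa(r+1)+16\kappa mr\le30\kappa mr .$$
The second choice gives (c). ∎

### A.3. Proof of Theorem 2

Replacing $\Gamma$ by $\lfloor\Gamma\rfloor$ shrinks the family, so assume that $\Gamma$ is an integer. Put $N=2\Gamma$, and fix $\delta>0$ with $\Gamma L\delta/8<8^{-L}/4$.

*Construction.* For $\ell=1,\dots,L$, take mutually independent variables:

- $J_\ell$ uniform on the cycle $\{0,\dots,N-1\}$;
- $U_\ell$ uniform on $[-1/4,1/4]$;
- $\log R_\ell$ uniform on $[-M,0]$, with $M$ chosen below.

Let $v(t)=(1,\cos(2\pi t/N),\sin(2\pi t/N))^\top$. The vector $X$ consists of the $L$ blocks $X^{(\ell)}=R_\ell\,v(J_\ell+U_\ell)$, followed by zeros. The halfspace
$$G_{\ell j}=\{x:\ (-\cos(\pi/N),\ \cos(2\pi j/N),\ \sin(2\pi j/N))\,x^{(\ell)}>0\}$$
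contains $X$ exactly when $J_\ell=j$. In particular, $J=(J_1,\dots,J_L)$ is a function of $X$. Define
$$\chi=\prod_\ell(-1)^{J_\ell},\qquad q=\frac1L\sum_\ell I(J_\ell\text{ is odd}),\qquad f=-\frac{\chi}{1+q}.$$

*A halfspace sees only one block.* We claim that $M$ can be chosen so that the following holds for each fixed halfspace $H$. With probability at least $1-\delta$ over $(R,U)$, the map $J\mapsto I_H(X)$ is constant, or is the indicator that one $J_\ell$ lies in an arc of the cycle.

For a unit vector $a\in\mathbb R^3$, let
$$p_\eta(a)=\Pr\{\min_j|a^\top v(j+U_1)|\le\eta\}.$$
This is upper semicontinuous in $a$. It decreases to zero as $\eta\downarrow0$, because a nonzero trigonometric polynomial has finitely many zeros in a period. By compactness the convergence is uniform in $a$. Choose $\eta\in(0,1)$ with $\sup_ap_\eta(a)\le\delta/(2L)$.

Let $H$ be defined by $\beta_0+\sum_\ell\beta_\ell^\top x^{(\ell)}$. Its terms have scales $s_0=|\beta_0|$ and $s_\ell=\|\beta_\ell\|R_\ell$. The probability that some two nonzero scales are within a factor $2L/\eta$ of each other is at most $(L+1)^2\log(2L/\eta)/M$. Choose $M$ so that this is at most $\delta/2$.

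If all scales vanish, the map is constant. Otherwise, outside the two exceptional events, the term with the largest scale $s$ has absolute value greater than $\eta s$ for every $J$. The other terms total at most $\sqrt2\,L\cdot\eta s/(2L)<\eta s$ in absolute value. The largest term therefore determines the sign. Since $\{t:a^\top v(t)>0\}$ is an arc modulo $N$, the claim follows.

*Small rules are nearly uncorrelated with $\chi$.* Let $d$ have size $k\le\Gamma L/8$. With probability at least $1-k\delta$ over $(R,U)$, the claim holds for all its halfspaces. Suppose that $k_\ell$ of them depend on $J_\ell$, so that $\sum_\ell k_\ell\le k$. Then $d$ is constant on products of arcs. The $\ell$th cycle is cut into at most $2k_\ell$ arcs if $k_\ell\ge1$, and is uncut otherwise.

The sum of $(-1)^j$ over an arc is at most one in absolute value, and over the whole cycle it is zero. By the arithmetic–geometric mean inequality,
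$$|E(\chi d\mid R,U)|\le\prod_\ell\frac{2k_\ell}{N}\le\Big(\frac{k}{\Gamma L}\Big)^L\le8^{-L}.$$
It follows that
$$|E_P(\chi d)|\le8^{-L}+k\delta<\tfrac54\,8^{-L}. \tag{8}$$

*Some target has large regret.* For each of the $\Gamma L$ pairs $(\ell,j)$ with $j$ odd, take the target with $w=1+\Gamma I_{G_{\ell j}}$ and the competitor $h=I_{G_{\ell j}}$. Each has $Z=3/2$. Averaged over the pairs, $w$ equals $1+q$ and $wh$ equals $(1+1/\Gamma)q$. Since $E\chi=0$, the average $\bar{\mathcal R}$ of $\mathcal V_Q(h)-\mathcal V_Q(d)$ satisfies
$$\tfrac32\,\bar{\mathcal R}=(1+1/\Gamma)\,E\frac{\chi}{1+q}+E_P(\chi d).$$
The parities of the $J_\ell$ are independent fair bits. Therefore
$$E\frac{\chi}{1+q}=\int_0^\infty e^{-t}\Big(\frac{1-e^{-t/L}}{2}\Big)^Ldt=2^{-L}\binom{2L}{L}^{-1}\ge2\cdot8^{-L}.$$
Together with (8), this gives $\bar{\mathcal R}>8^{-L}/2\ge\epsilon$. So $d$ is not $\epsilon$-dominant.

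The matching upper bound is Theorem 1(a) and (b). For $r=1$, a list with $t$ clauses has size at most $2t+1$. ∎

### A.4. Proof of Theorem 3

The following lemma turns a signed representation into a positive one. It uses Maurey's sampling argument in the uniform norm, as in Barron (1992).

**Lemma 4.** *Let $u\in\mathcal B(r,B)$ satisfy $a\le u\le b$ almost surely, and let $\eta>0$. There is an $r'$, depending only on $(m,r,B,\eta)$, such that $u$ is an $L^1(P)$ limit of finite sums*
$$a-\eta+\sum_ia_iI_{F_i},\qquad F_i\in\mathcal S_{r'},\quad a_i\ge0,\quad\sum_ia_i\le b-a+2\eta. \tag{9}$$

*Proof.* Let $v$ be a finite sum from the definition of $\mathcal B(r,B)$ that is close to $u$. Put
$$\Omega=\{x:\ a-\eta/2\le v(x)\le b+\eta/2\}.$$
Then $P(\Omega^c)\le2\|v-u\|_1/\eta$, so we may assume that $\Omega$ is nonempty.

Write $v=E(\xi I_F)$, where $(\xi,F)$ takes finitely many values, $|\xi|\le B$ and $F\in\mathcal S_r$. Let $\hat v$ be the average of $j$ independent copies of $\xi I_F$. By Sauer's lemma, their $jr$ halfspaces have at most $(jr+1)^m$ cells. Symmetrization and the sub-Gaussian maximal inequality give
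$$E\sup_x|\hat v(x)-v(x)|\le2B\sqrt{2\log\{2(jr+1)^m\}/j}.$$
Choose $j$ so that this is at most $\eta/2$, and set $r'=jr$.

Let $v_-$ and $v_+$ be the minimum and maximum of $\hat v$ on $\Omega$. Then $Ev_-\ge a-\eta$ and $Ev_+\le b+\eta$. Define
$$\tilde v(x)=E\Big[v_-+\int_{v_-}^{v_+}I\{\hat v(x)>t\}\,dt\Big].$$
Each set $\{\hat v>t\}$ belongs to $\mathcal S_{r'}$. After assigning weight $Ev_--a+\eta$ to the set $\mathbb R^m$, we see that $\tilde v$ has the form (9). It equals $v$ on $\Omega$, and both functions are bounded by $B$. Hence $\tilde v\to u$ in $L^1(P)$ as $v\to u$. ∎

*(ii) implies (iii).* Apply Lemma 4 to $dQ/dP$ with $a=1/\Lambda$, $b=\Lambda$ and $\eta=1/(2\Lambda)$. Each sum (9) is proportional to a weight (1) with $\Gamma=2\Lambda^2$. The integrals of these sums tend to one, so the normalized distributions converge to $Q$ in total variation.

*(iii) implies (i).* This follows from Theorem 1(b), since dominance is preserved under total variation limits.

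*(i) implies (ii).* Fix $Q\in\mathcal Q$, and write $w=dQ/dP$ and $p=w/(1+w)$. The function $p$ is the distribution-weighted combination of the two constant rules, in the sense of Mansour et al. (2008).

We claim that $p$ lies in the closed convex hull of $\{I_F:F\in\mathcal S_k\}$ in $L^1(P)$. If not, the separation theorem gives $|\phi|\le1$ with
$$E_P(\phi p)>\sup_{F\in\mathcal S_k}E_P(\phi I_F).$$
Take $f=\phi/(1+w)$, and let $d$ be a dominant rule of size at most $k$. Adding $\mathcal V_Q(d)\ge\mathcal V_Q(1)$ and $\mathcal V_P(d)\ge\mathcal V_P(0)$ gives $E_P(\phi d)\ge E_P(\phi p)$, a contradiction.

Thus $p\in\mathcal B(k,1)$, and $\alpha\le p\le1-\alpha$ with $\alpha=1/(1+\Lambda)$. Apply Lemma 4 with $\eta=\alpha/2$. It shows that $p$ is a limit of nonnegative combinations of indicators from $\mathcal S_{r'}$, with total weight at most $\rho=1-\alpha/2$. We may assume that $r'\ge4m$. Expanding $j$th powers gives
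$$p^j\in\mathcal B(jr',\rho^j).$$

Next let $F\in\mathcal S_K$ with $K\ge4m$, and let $\phi$ be bounded. Lemma 1, applied to $d\mu=\phi\,dP$, gives
$$|E_P(\phi I_F)|\le\tau_K\le2\{K/(4m)\}^{4m}\sup_{F'\in\mathcal S_{4m}}|E_P(\phi I_{F'})|.$$
By separation again, $I_F\in\mathcal B(4m,2\{K/(4m)\}^{4m})$. Since $w=\sum_{j\ge1}p^j$, we conclude that
$$w\in\mathcal B(4m,B),\qquad B=2\sum_{j\ge1}\rho^j\{jr'/(4m)\}^{4m}<\infty .$$
The constant $B$ depends only on $(m,k,\Lambda)$. ∎

### A.5. Proof of Corollary 1

(a) Add $P$ to the family. We verify (ii) by a known ridge representation of Sobolev functions (see Mao et al., 2024), whose short proof we include.

Multiply the extension of $dQ/dP$ by a fixed smooth cutoff that equals one on the support of $P$. The result $u$ has uniformly bounded Sobolev norm of order $(m+1)/2$, so its Fourier transform $\hat u$ is integrable. Fourier inversion in polar coordinates gives
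$$u(x)=\int_{S^{m-1}}u_\omega(\omega^\top x)\,d\omega,\qquad u_\omega(t)=(2\pi)^{-m}\,\mathrm{Re}\int_0^\infty z^{m-1}\hat u(z\omega)e^{izt}\,dz .$$
By Plancherel's theorem,
$$\iint|u_\omega'(t)|^2\,dt\,d\omega\le C_m\int\|\xi\|^{m+1}|\hat u(\xi)|^2\,d\xi .$$
If $P$ is supported in $\{\|x\|\le M\}$, then on that ball
$$u(x)=u(0)+\int_{S^{m-1}}\int_0^M\big\{u_\omega'(t)I(\omega^\top x>t)-u_\omega'(-t)I(\omega^\top x<-t)\big\}\,dt\,d\omega .$$
By the Cauchy–Schwarz inequality, this signed mixture of halfspace indicators has uniformly bounded total mass. Sampling from the mixture shows that $u\in\mathcal B(1,B)$ for a common $B$. Theorem 3 now applies. The tilts (5), multiplied by the cutoff, satisfy the hypotheses for every $s$.

(b) Let $\psi\ne0$ be smooth, supported inside the unit cube, bounded by one, and orthogonal to all polynomials of degree at most two. For signs $\sigma_z$ indexed by $z\in\{0,\dots,N-1\}^m$, put
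$$\phi(x)=\sum_z\sigma_z\psi(Nx-z),\qquad w=1+cN^{-s}\phi .$$
For a small $c>0$ independent of $N$, the function $w$ is the density of a target in the family.

Fix $r$ and $F\in\mathcal S_r$. A grid cube contributes to $\int_F\phi$ only if one of the $r$ boundary hyperplanes meets its interior. There are at most $C_{m,r}N^{m-1}$ such cubes, and each contributes at most $N^{-m}$ in absolute value. The VC class $\mathcal S_r$ has an $N^{-m}$-net in $L^1(P)$ of cardinality polynomial in $N$. Taking the signs at random, Hoeffding's inequality and a union bound over the net yield signs for which
$$\sup_{F\in\mathcal S_r}\Big|\int_F\phi\Big|\le C_{m,r}N^{-(m+1)/2}\sqrt{\log N}.$$
If $w\in\mathcal B(r,B)$, then
$$cN^{-s}\int\psi^2=\int w\phi\le BC_{m,r}N^{-(m+1)/2}\sqrt{\log N}.$$
This fails for large $N$. Hence (ii) fails, and so does (i). ∎

### A.6. Proof of Theorem 4

Let $\mathcal D$ be a nonrandom class containing all possible outputs, and let $\mathbb P_n$ and $\mathbb P$ denote sample and population averages. Put
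$$D_n=\sup_{G\in\mathcal S_r,\ h\in\mathcal H,\ d\in\mathcal D}\big|(\mathbb P_n-\mathbb P)\{YI_G(h-d)\}\big| .$$
The output satisfies the empirical version of (3). On $\mathcal D$, the empirical versions of $g$ and $S$ are within $D_n$ of $g$ and $S$; for $S$, take $G=\mathbb R^m$. Hence
$$\Gamma g(\hat d)\le S(\hat d)+\epsilon+(\Gamma+1)D_n, \tag{10}$$
and (2) gives $\mathcal R(\hat d,\mathcal Q_{\Gamma,r})\le\epsilon+(\Gamma+1)D_n$.

Let $v$ be the VC dimension of the sets $G\cap\{d=1\}$ with $G\in\mathcal S_r$ and $d\in\mathcal D\cup\mathcal H$. Since $|Y|\le1$, symmetrization, contraction and the entropy bound for VC classes give $ED_n\le C\sqrt{v/n}$ (van der Vaart and Wellner, 1996). By Sauer's lemma, a fixed Boolean function of $k$ varying halfspaces defines a class of VC dimension at most $Cmk\log(2k)$.

(a) After padding with empty clauses, all the sets concerned are one fixed Boolean function of $2t_n+2$ halfspaces. So $v\le Cmt_n\log(2t_n)$.

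(b) The sets belong to $\mathcal S_{30\kappa mr+r}$. This is a finite union of VC classes, with dimension bounded in terms of $(\Gamma,m,r)$. For the version in Theorem 1(c), padding gives one fixed Boolean function of at most $C\Gamma m\log(2\Gamma)$ halfspaces. In that case $v\le C\Gamma m^2\log^2(2\Gamma m)$.

(c) Write $S=S(\hat d)$ and $g=g(\hat d)$. By (10) with $2\Gamma$ in place of $\Gamma$, we have $2\Gamma g\le S+e_n$, where $e_n\to0$ in probability. A list with one clause uses one linear rule on $G$ and another on $G^c$. Its trial value therefore exceeds that of $\hat d$ by at most $2g$. Thus $\Delta\le S+2g\le2S+e_n$, and
$$\Gamma g-S\le(e_n-S)/2\le(3e_n-\Delta)/4 .$$
When $e_n\le\Delta/6$, the right side is at most $-\Delta/8$. The result follows from (2) and $Z\le1+\Gamma$. ∎
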